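\documentclass[10pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\title{Pole Placement for Exactly Controllable Conservative Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Dom}{\mathcal{D}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\wA}{\widetilde{A}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem*{deff}{Definition}
\theoremstyle{remark}
\newtheorem*{rk}{Remark}

\begin{document}
\begin{abstract}
We prove pole placement theorems for exactly controllable systems whose generator is skew-adjoint with compact resolvent. There is no restriction on the number of inputs and no gap condition. If the control operator is bounded, or if its admissibility constant vanishes like a power of the time, every bounded displacement of the eigenvalues is produced by a feedback. If it is merely admissible, as for the Dirichlet control of waves, each mode can be given its own decay rate in any compact subinterval of $(0,\infty)$. The frequencies can then be moved by small amounts, but in general not by large ones. As an application, we determine all the spectra that bounded feedbacks can give to an exactly controllable wave equation with internal control on a smooth bounded domain. The answer depends only on the dimension and the volume of the domain.
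\end{abstract}
\maketitle

\section{Introduction}
Let a vibrating system be described by
\begin{equation*}
\begin{cases}
x'(t)=Ax(t)+Bu(t),\\
x(0)=x_0,
\end{cases}
\end{equation*}
where $A$ is skew-adjoint, with compact resolvent and eigenvalues $i\lambda_k$, and $u$ is a control. The \emph{pole placement problem} asks which sequences $(\nu_k)$ are the eigenvalues of a closed-loop operator
\begin{equation*}
A_F=A+BF.
\end{equation*}

In finite dimension, W. M. Wonham \cite{Wonham} proved that all sequences occur if and only if $(A,B)$ is controllable. In infinite dimension, the problem has been studied mainly for scalar controls. Under separation assumptions on the eigenvalues, S.-H. Sun \cite{Sun} described the effect of bounded feedbacks by a weighted $\ell^2$ condition on $\nu_k-i\lambda_k$. Unbounded control or feedback operators were considered by D. L. Russell \cite{Russell}, L. F. Ho \cite{Ho}, I. Lasiecka and R. Triggiani \cite{LT86}, R. Rebarber \cite{Rebarber}, and C.-Z. Xu and G. Sallet \cite{XS}. For recent results with finitely many inputs, based on Fredholm transformations, see \cite{HL}, \cite{MK}, and the work of Gagnon and Zhang discussed in \cite{MK}. When $A$ is bounded, K. Takahashi \cite{Takahashi} related spectrum assignment to exact controllability.

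These results do not cover the exactly controllable wave equation in dimension two or more. Its control space is infinite-dimensional, and the number of frequencies in an interval of length one is unbounded.

For such systems, the available tool is the Gramian feedback $F=-B^*\Lambda^{-1}$ of M. Slemrod \cite{Slemrod} and V. Komornik \cite{K97}, which gives arbitrarily fast decay. In Komornik's construction, $\Lambda$ solves a Riccati equation
\begin{equation}\label{formal}
A\Lambda+\Lambda A^*+\Lambda C^*C\Lambda=BB^*.
\end{equation}
A. Vest \cite{Vest} gave a precise meaning to the closed loop, for unbounded $B$, through the conjugation
\begin{equation}\label{conj}
A-BB^*\Lambda^{-1}=\Lambda(-A^*-C^*C\Lambda)\Lambda^{-1}.
\end{equation}
In the variant of J. M. Urquiza \cite{Urquiza}, $C^*C\Lambda$ is a positive number, so that all the eigenvalues move to the left by the same amount. To our knowledge, it was not known whether they can be moved independently of one another.

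\bigskip
We prove three results, for exactly controllable systems and for closed loops understood as in \cite{Vest} (section \ref{Prelim}).
\begin{itemize}
\item[\textbullet] The first one (section \ref{Rates}) holds for all admissible control operators, including the Dirichlet control of waves. For any numbers $d_k$ in a compact subinterval of $(0,\infty)$, Theorem \ref{thmRates} gives a solution of \eqref{formal} whose closed loop has the eigenvalues $i\lambda_k-d_k$. Small changes of the frequencies can be added. An example shows that large ones may be impossible.
\item[\textbullet] The second one (section \ref{Whole}) is an analogue of Wonham's theorem. Assume that $B$ is bounded, or that its admissibility constant on $(0,t)$ is $O(t^{2\alpha})$ with $\alpha>0$, as for the Dirichlet control of the Schr\"odinger equation. By Theorem \ref{thmWhole}, every sequence such that
\begin{equation*}
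\sup_k|\nu_k-i\lambda_k|<\infty
\end{equation*}
is the sequence of eigenvalues of a closed loop with growth bound $\sup\re\nu_k$. This property characterizes exact controllability.
\item[\textbullet] The third one (section \ref{Waves}) solves the problem for bounded feedbacks and the wave equation with internal control on a smooth bounded domain $\Omega\subset\R^n$. By Theorem \ref{thmWaves}, the possible spectra are exactly those which can be numbered so that
\begin{equation*}
\nu_{\pm k}=\pm i w_\Omega k^{1/n}+O(1),\qquad k\ge1,
\end{equation*}
where $w_\Omega$ depends only on $n$ and on the volume of $\Omega$. We also describe the spectra given by real feedbacks.
\end{itemize}

Small displacements follow from a perturbation argument. This argument cannot simply be repeated, because the observability constant may deteriorate at each step. For the first result, we place finitely many eigenvalues and show that the resulting operator $\Lambda$ lies between two fixed Gramians. For the second one, we read \eqref{conj} as a reflection of the spectrum. Two reflections, one of them with a complex weight, make a translation. Its vertical size is limited only by the observability \emph{time}, which the feedback does not change. Finally, a bounded displacement is a small one followed by finitely many translations of subsystems.

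\section{Hypotheses and first properties of the closed-loop problem}\label{Prelim}
\subsection{Hypotheses and notations}
The state space $H$ and the control space $U$ are complex Hilbert spaces, identified with their duals. Eigenvalues are repeated according to their algebraic multiplicity. The letter $c$ denotes various constants. We use the hypotheses of \cite{K97,Vest}.
\begin{itemize}
\item[\textbullet] {\bf(H1)} $A$ generates a strongly continuous group on $H$.
\item[\textbullet] {\bf(H2)} $B\in L(U,\Dom(A^*)')$, so that $B^*\in L(\Dom(A^*),U)$.
\item[\textbullet] {\bf(H3)} (Direct inequality.) There is $c_1>0$ such that
\begin{equation*}
\int_0^1\|B^*e^{-tA^*}y\|^2dt\le c_1\|y\|^2,\qquad y\in\Dom(A^*).
\end{equation*}
\item[\textbullet] {\bf(H4)} (Observability inequality.) There are $T,c_2>0$ such that
\begin{equation*}
\int_0^T\|B^*e^{-tA^*}y\|^2dt\ge c_2\|y\|^2,\qquad y\in\Dom(A^*).
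\end{equation*}
\end{itemize}
In section \ref{Whole} we need a stronger form of (H3), which holds with $\alpha=1/2$ if $B\in L(U,H)$.
\begin{itemize}
\item[\textbullet] {\bf(H3$^+$)} There are $\alpha,c>0$ such that
\begin{equation*}
\int_0^\tau\|B^*e^{-tA^*}y\|^2dt\le c\,\tau^{2\alpha}\|y\|^2,\qquad 0<\tau\le1,\quad y\in\Dom(A^*).
\end{equation*}
\end{itemize}
We do not assume that $A$ is skew-adjoint unless we say so, since our intermediate systems are not conservative. Each hypothesis passes from $(A,B)$ to $(-A,B)$.

Let us recall some standard facts (see \cite{TW}). The operator $A$ extends to $\wA\in L(H,\Dom(A^*)')$. Under (H3), the input map
\begin{equation*}
\Phi_tu:=\int_0^te^{(t-\tau)A}Bu(\tau)\,d\tau,\qquad u\in L^2_{\mathrm{loc}}(\R;U),
\end{equation*}
takes its values in $H$ and is continuous in $t$. By duality, (H3$^+$) means that $\|\Phi_t\|=O(t^\alpha)$ as $t\to0^+$, and (H4) means that $\Phi_T$ is onto.

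Let $W$ generate a group. An operator $G\in L(\Dom(W),U)$ is \emph{admissible} for $W$ if $\int_0^1\|Ge^{tW}y\|^2dt\le c\|y\|^2$ on $\Dom(W)$. Fix $\sigma$ larger than the growth bound of $W$. By Plancherel's theorem, admissibility is equivalent to
\begin{equation}\label{planch}
\int_\R\|G(\sigma+i\xi-W)^{-1}y\|^2d\xi\le c\|y\|^2\qquad\text{for all }y.
\end{equation}
It implies that $G(s-W)^{-1}$ is bounded on the line $\re s=\sigma$. It is preserved when a bounded operator $E$ is added to $W$, because
\begin{equation}\label{resid}
G(s-W-E)^{-1}-G(s-W)^{-1}=G(s-W)^{-1}E(s-W-E)^{-1}.
\end{equation}

\subsection{Attainable generators}
\begin{deff}
Let $W$ generate a strongly continuous group on a Hilbert space. We say that $W$ is \emph{attainable} from $(A,B)$ if there are an isomorphism $X$ of this space onto $H$ and an operator $G$, admissible for $W$, such that
\begin{equation}\label{sylv}
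XWy=\wA Xy+BGy,\qquad y\in\Dom(W).
\end{equation}
We then call $F:=GX^{-1}$ a \emph{feedback} and $A_F:=XWX^{-1}$ a \emph{closed-loop generator}.
\end{deff}
Thus $A_F=\wA+BF$ on $\Dom(A_F)=X\Dom(W)$. Equivalently,
\begin{equation}\label{VC}
e^{tA_F}x_0=e^{tA}x_0+\Phi_tu,\qquad u(t)=Fe^{tA_F}x_0.
\end{equation}
By density, \eqref{VC} holds for all $x_0\in H$, with $u\in L^2_{\mathrm{loc}}(\R;U)$. These are the properties established in \cite[section 3]{Vest} for Komornik's feedback. If $B$ and $F$ are bounded, then $A_F=A+BF$ with domain $\Dom(A)$.

For any $s$ in the resolvent set of $A$, \eqref{sylv} can be written
\begin{equation}\label{sylv2}
Xy=(s-A)^{-1}X(s-W)y+(s-\wA)^{-1}BGy.
\end{equation}
The use of a Sylvester equation to place poles is classical for matrices \cite{BdS}.

\begin{lem}\label{lemSylv}
Assume (H1)-(H3). Let $G$ be admissible for $W$, and suppose that for some $\gamma\in\R$ and $\delta,c_0>0$,
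\begin{equation*}
\|e^{-tA}\|\le c_0e^{\gamma t},\qquad\|e^{tW}\|\le c_0e^{-(\gamma+\delta)t},\qquad t\ge0.
\end{equation*}
Then \eqref{sylv} has a unique bounded solution, given by
\begin{equation}\label{cross}
\la Xy,z\ra=-\int_0^\infty\la Ge^{tW}y,B^*e^{-tA^*}z\ra dt.
\end{equation}
If $X$ is invertible, there is $r>0$ such that $W+E$ is attainable whenever $\|E\|\le r$. This number depends only on $\gamma,\delta,c_0,c_1$, on the admissibility constant of $G$ and on a bound for $\|X^{-1}\|$.
\end{lem}
\begin{proof}
Set $\sigma:=\gamma+\delta/4$. Summing over unit intervals, we see that $y\mapsto e^{\sigma t}Ge^{tW}y$ and $z\mapsto e^{-\sigma t}B^*e^{-tA^*}z$ are bounded with values in $L^2(0,\infty;U)$. Hence $X$ is bounded. For $y\in\Dom(W^2)$ and $z\in\Dom((A^*)^2)$, we integrate the derivative of the integrand of \eqref{cross} and get
\begin{equation*}
\la XWy,z\ra-\la Xy,A^*z\ra=\la Gy,B^*z\ra.
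\end{equation*}
This gives \eqref{sylv} by density. The difference $Y$ of two solutions satisfies $Y=e^{-tA}Ye^{tW}$ for all $t$, so it vanishes.

If $c_0\|E\|\le\delta/2$, then $\|e^{t(W+E)}\|\le c_0e^{-(\gamma+\delta/2)t}$ for $t\ge0$. By \eqref{resid} on the line $\re s=-\sigma$ and Plancherel's theorem,
\begin{equation*}
\int_0^\infty e^{2\sigma t}\|Ge^{t(W+E)}y-Ge^{tW}y\|^2dt\le c\|E\|^2\|y\|^2.
\end{equation*}
So the operator \eqref{cross} associated with $W+E$ differs from $X$ by at most $c\|E\|$. It is invertible if $\|E\|$ is small.
\end{proof}

The first part of the next lemma is Urquiza's feedback \cite{Urquiza}, used in both directions of time.

\begin{lem}\label{lemMirror}
Assume (H1)-(H4), and let $\omega,\theta\in\R$.
\begin{itemize}
\item[(i)] If one of the operators $\pm(A+\omega/2)$ has a negative growth bound, then $-A^*-\omega$ is attainable.
\item[(ii)] If $|\theta|\le1/T$ and $\omega$ is large enough, then $-A^*-\omega+i\theta$ is attainable.
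\end{itemize}
\end{lem}
\begin{proof}
Suppose that $-(A+\omega/2)$ has a negative growth bound. Lemma \ref{lemSylv} applies to $W=-A^*-\omega+i\theta$ and $G=-B^*$, and
\begin{equation*}
\re\la Xy,y\ra=\int_0^\infty e^{-\omega t}\cos(\theta t)\|B^*e^{-tA^*}y\|^2dt.
\end{equation*}
For $\theta=0$ this form is coercive by (H4), so $X$ is invertible. The other case of (i) follows, since $W$ is attainable from $(A,B)$ if and only if $-W$ is attainable from $(-A,B)$.

For (ii), fix $\omega_0$ such that $-(A+\omega_0/2)$ has a negative growth bound. We have $\cos(\theta t)\ge1/2$ on $[0,T]$ and $\cos(\theta t)\ge0$ on $[0,3T/2]$. Hence, for $\omega\ge\max(\omega_0,0)$,
\begin{equation*}
\re\la Xy,y\ra\ge\Big(\frac{c_2}{2}e^{-\omega T}-c\,e^{-3(\omega-\omega_0)T/2}\Big)\|y\|^2,
\end{equation*}
where $c$ is independent of $\omega$. The bracket is positive for large $\omega$.
\end{proof}

\section{Assignment of the decay rates}\label{Rates}
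In this section $A$ is skew-adjoint with compact resolvent. We fix an orthonormal basis $(\varphi_k)$ such that $A\varphi_k=i\lambda_k\varphi_k$.

\begin{thm}\label{thmRates}
Assume (H1)-(H4), with $A$ skew-adjoint with compact resolvent, and let $0<a\le b$. There is $r>0$, depending only on $a,b,T,c_1,c_2$, with the following property. If
\begin{equation*}
-b\le\re\nu_k\le-a\quad\text{and}\quad|\im\nu_k-\lambda_k|\le r\qquad\text{for all }k,
\end{equation*}
then there is a closed-loop generator with compact resolvent, whose eigenvalues are the $\nu_k$ and whose growth bound is $\sup\re\nu_k$.

If $\im\nu_k=\lambda_k$ for all $k$, one can take $F=-B^*\Lambda^{-1}$ on $\Lambda\Dom(A^*)$, where
\begin{equation}\label{ARE}
\la\Lambda A^*x,y\ra+\la\Lambda x,A^*y\ra+\la C\Lambda x,C\Lambda y\ra=\la B^*x,B^*y\ra,\qquad x,y\in\Dom(A^*),
\end{equation}
and $\Lambda$, $C$ are bounded, self-adjoint and coercive.
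\end{thm}

\begin{rk}
The theorem applies in any dimension to the wave equation in $L^2(\Omega)\times H^{-1}(\Omega)$ with a Dirichlet control in $L^2(\Gamma_0)$, $\Gamma_0\subset\partial\Omega$, whenever it is exactly controllable (see \cite{K97}, \cite{BLR}).
\end{rk}

\begin{rk}
Some restriction on the frequencies is necessary. Let $A=d/d\xi$ on $L^2(0,2\pi)$ with periodic conditions, and $B^*y=y(0)$. Then (H1)-(H4) hold and $\lambda_k=k\in\Z$. Set $\nu_k=-1+ik$ for $k\le0$, $\nu_1=-1+i/2$, and $\nu_k=-1+i(k-1)$ for $k\ge2$. A closed-loop generator acts as $d/d\xi$ on $(0,2\pi)$, so its eigenfunctions would be the $e^{\nu_k\xi}$. The Riesz projection of $\nu_1$ would then vanish on the complete family $(e^{(-1+ik)\xi})_{k\in\Z}$, which is absurd.
\end{rk}

The proof starts from a matrix equation. Moving real parts by successive Riccati equations is a known device in finite dimension \cite{Solheim,Amin}, and the recursion below is modelled on S. Hammarling's method for Lyapunov equations \cite{Hammarling}. What we need is a bound independent of the dimension.

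\begin{lem}\label{lemChol}
Let $H$ be finite-dimensional, $A$ skew-adjoint and $(A,B)$ controllable. Let $D$ be positive-definite and commute with $A$. Decompose $H$ into the eigenspaces of $D$, ordered by increasing eigenvalue. Then there is an invertible, block lower triangular operator $L$ such that
\begin{equation}\label{chol}
ALL^*+LL^*A^*+LDL^*=BB^*.
\end{equation}
\end{lem}

\begin{proof}[Proof of Theorem \ref{thmRates}]
Write $\nu_k=i\lambda_k-d_k+i\theta_k$ with $d_k,\theta_k$ real. Let $D$ and $\Theta$ be the diagonal operators with entries $d_k$ and $\theta_k$. For an interval $I$, let $\Pi_I$ be the corresponding spectral projection of $D$.

{\bf First step: uniform bounds.} Let $H_n$ be the span of the $\varphi_k$ with $|\lambda_k|\le n$, and let $P_n$ be the orthogonal projection onto $H_n$, extended to $\Dom(A^*)'$. By (H4), the pair $(A|_{H_n},P_nB)$ is controllable. Let $L_n$ be given by Lemma \ref{lemChol} for this pair and $D|_{H_n}$, and set
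\begin{equation*}
\Lambda_n:=L_nL_n^*,\qquad K_n:=(L_n^*)^{-1}DL_n^*.
\end{equation*}
Then $\Lambda_nK_n=L_nDL_n^*$ is self-adjoint, and on $H_n$ we have
\begin{equation}\label{AREn}
A\Lambda_n+\Lambda_nA^*+\Lambda_nK_n=P_nBB^*,\qquad a\Lambda_n\le\Lambda_nK_n\le b\Lambda_n.
\end{equation}
For $y\in H_n$, put $y(t):=e^{-tA^*}y$ and $g(t):=\la\Lambda_ny(t),y(t)\ra$. The function $g$ is bounded, and \eqref{AREn} gives
\begin{equation*}
ag(t)\le g'(t)+\|B^*y(t)\|^2\le bg(t).
\end{equation*}
We multiply these inequalities by $e^{-at}$ and $e^{-bt}$ respectively and integrate:
\begin{equation*}
\int_0^\infty e^{-bt}\|B^*y(t)\|^2dt\le\la\Lambda_ny,y\ra\le\int_0^\infty e^{-at}\|B^*y(t)\|^2dt.
\end{equation*}
Consequently
\begin{equation}\label{twosided}
m_0:=c_2e^{-bT}\le\Lambda_n\le m_1:=\frac{c_1}{1-e^{-a}},
\end{equation}
and $\|L_n\|\|L_n^{-1}\|\le\kappa:=(m_1/m_0)^{1/2}$.

We extend $\Lambda_n$ by $m_0$ and $K_n$ by $D$ on $H_n^\perp$. The operator $K_n-D$ is strictly block upper triangular on $H_n$. We claim that, for every $t\in\R$ and every bounded interval $I$,
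\begin{equation}\label{blocks}
\|K_n\|\le\kappa b,\qquad\Pi_{(t,\infty)}K_n\Pi_{(-\infty,t]}=0,\qquad\|\Pi_I(K_n-D)\Pi_I\|\le\kappa|I|.
\end{equation}
Only the last bound needs a proof. Compression to a set of consecutive blocks is multiplicative on upper triangular matrices. On $\Pi_IH_n$, the compression of $K_n$ is therefore conjugate to $D$ by an operator of condition number at most $\kappa$. On this space $D$ differs from a scalar by at most $|I|/2$. The norm in question is thus at most $(\kappa+1)|I|/2$.

{\bf Second step: passage to the limit.} Along a subsequence, $\Lambda_n\to\Lambda$ and $K_n\to K$ in the weak operator topology. The limits satisfy \eqref{twosided} and \eqref{blocks}. Fix $k$. For large $n$, equation \eqref{AREn} applied to $\varphi_k$ gives
\begin{equation*}
\Lambda_n\varphi_k=P_n(\wA-i\lambda_k+1)^{-1}BB^*\varphi_k+(A-i\lambda_k+1)^{-1}\Lambda_n(1-K_n)\varphi_k.
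\end{equation*}
The first term converges in $H$. The second one stays in a compact set. Hence $\Lambda_n\to\Lambda$ strongly, and $\Lambda_nK_n\to\Lambda K$ weakly. In particular $\Lambda K$ is self-adjoint and $\Lambda K\ge a\Lambda$.

Let $C$ be the positive square root of $\Lambda^{-1}(\Lambda K)\Lambda^{-1}$. The limit of \eqref{AREn} is \eqref{ARE}, first for finite combinations of the $\varphi_k$ and then on $\Dom(A^*)$. Since $A^*=-A$, it reads
\begin{equation*}
\Lambda(A-K)y=\wA\Lambda y-BB^*y,\qquad y\in\Dom(A).
\end{equation*}
The operator $B^*$ is admissible for $A$, hence for $A-K$. So $A-K$ is attainable, with $X=\Lambda$ and $G=-B^*$.

{\bf Third step: the spectrum.} By triangularity, the eigenvalues of $A+i\Theta-K_n$ are the $\nu_k$, for every $n$. Fix $s>\kappa b$ and let $J$ be a diagonal square root of $(s-A-i\Theta)^{-1}$. It is compact and $\|J\|^2\le1/s$. We have
\begin{equation*}
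(s-A-i\Theta+K_n)^{-1}=J(1+JK_nJ)^{-1}J,
\end{equation*}
and $JK_nJ\to JKJ$ in norm. These compact resolvents thus converge in norm to that of
\begin{equation*}
W:=A+i\Theta-K.
\end{equation*}
The Riesz projections converge as well, so the eigenvalues of $W$ are the $\nu_k$, with the right multiplicities.

{\bf Fourth step: the growth bound.} Let $\varepsilon>0$. Cover $[a,b]$ by finitely many consecutive intervals $I_j=(t_{j-1},t_j]$ of length $\varepsilon$, and set $Z:=\sum_j\eta^j\Pi_{I_j}$ with $\eta>0$. This operator commutes with $A$, $D$ and $\Theta$. Conjugation by $Z$ multiplies the block $\Pi_{I_l}K\Pi_{I_j}$ by $\eta^{j-l}$, and this block vanishes for $l>j$. For small $\eta$, \eqref{blocks} gives
\begin{equation*}
\|Z^{-1}KZ-D\|\le(\kappa+1)\varepsilon.
\end{equation*}
Therefore
\begin{equation}\label{growth}
\|e^{tW}\|\le c\,e^{(-\inf d_k+(\kappa+1)\varepsilon)t},\qquad t\ge0,
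\end{equation}
where $c$ depends only on $\varepsilon,\kappa,b$. The growth bound of $W$ is thus $\sup\re\nu_k$.

It remains to attain $W$. With $\Theta=0$ and $(\kappa+1)\varepsilon=a/2$, estimate \eqref{growth} shows that Lemma \ref{lemSylv} applies to $A-K$ and $G=-B^*$. Its solution is $X=\Lambda$, and all its constants are controlled by $a,b,T,c_1,c_2$. We conclude by taking $E=i\Theta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemChol}]
We use induction on the number of eigenspaces of $D$. Separating the first one, we write
\begin{equation*}
A=\begin{pmatrix}A_1&0\\0&A_2\end{pmatrix},\quad
D=\begin{pmatrix}d&0\\0&D_2\end{pmatrix},\quad
B=\begin{pmatrix}B_1\\B_2\end{pmatrix},\quad
L=\begin{pmatrix}\rho&0\\q&L_2\end{pmatrix}.
\end{equation*}
The upper left block of \eqref{chol} holds if $\rho$ is the square root of the positive-definite Gramian
\begin{equation*}
\int_0^\infty e^{-td}e^{-tA_1}B_1B_1^*e^{-tA_1^*}dt.
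\end{equation*}
With $p:=B_1^*\rho^{-1}$ and $\hat A:=\rho^{-1}A_1\rho$, this block reads $\hat A+\hat A^*+d=p^*p$. The lower left block reads
\begin{equation}\label{q}
A_2q+q(\hat A^*+d)=B_2p.
\end{equation}
It has a unique solution $q$, because $A_2$ and $\hat A^*$ have imaginary spectra and $d>0$. These two identities give
\begin{equation*}
A_2qq^*+qq^*A_2^*+dqq^*=B_2pq^*+qp^*B_2^*-qp^*pq^*.
\end{equation*}
Hence the lower right block is equation \eqref{chol} for $L_2$, with the data $A_2$, $D_2$ and $B_2-qp^*$.

We check by the Hautus test that $(A_2,B_2-qp^*)$ is controllable. Suppose that $A_2^*z=\mu z$ and $B_2^*z=pq^*z$. The adjoint of \eqref{q} gives
\begin{equation*}
(\mu+\hat A+d)q^*z=p^*pq^*z=(\hat A+\hat A^*+d)q^*z,
\end{equation*}
so that $\hat A^*q^*z=\mu q^*z$. The vector $w:=(-\rho^{-1}q^*z,z)$ then satisfies $A^*w=\mu w$ and $B^*w=0$. As $(A,B)$ is controllable, $z=0$.
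\end{proof}

\begin{rk}
All these operations respect real structures. If $A$, $B$ and the diagonal operator with entries $\nu_k$ are real, the feedback is real.
\end{rk}

\section{Assignment of the whole spectrum}\label{Whole}
Under (H3$^+$) the restrictions of Theorem \ref{thmRates} disappear, and the spectrum need not be discrete.

\begin{thm}\label{thmWhole}
Assume (H1), (H2), (H3$^+$) and (H4), with $A$ skew-adjoint. Let $D$ be a bounded normal operator commuting with the group $e^{tA}$. Then there are a closed-loop generator $A_F$ and an integer $m$ such that
\begin{equation}\label{concl}
\sigma(A_F)=\sigma(A+D),\qquad\|e^{tA_F}\|\le c(1+|t|)^{m-1}\|e^{tD}\|,\quad t\in\R.
\end{equation}
Moreover:
\begin{itemize}
\item[(i)] If $A$ has compact resolvent, so has $A_F$, and $A_F$ and $A+D$ have the same algebraic multiplicities. In particular, every sequence with $\sup|\nu_k-i\lambda_k|<\infty$ is the sequence of eigenvalues of a closed-loop generator.
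\item[(ii)] If $B$ is bounded, so is $F$, with a bound depending only on $T$, $c_2$ and upper bounds for $\|B\|$ and $\|D\|$.
\end{itemize}
Conversely, let $A$ be skew-adjoint and assume (H1)-(H3). If a closed-loop generator satisfies \eqref{concl} with $D=-1$, then (H4) holds for some $T$.
\end{thm}

\begin{rk}
The example of section \ref{Rates} shows that (H3$^+$) cannot be replaced by (H3). It does allow boundary controls, such as the Dirichlet control of the Schr\"odinger equation in $H^{-1}(\Omega)$, for $\Omega$ smooth and bounded. There (H3$^+$) holds with $\alpha=1/4$, in the form
\begin{equation*}
\int_0^\tau\!\!\int_{\partial\Omega}|\partial_\nu\psi|^2\le c\,\tau^{1/2}\|\nabla\psi_0\|^2,\qquad\psi(t)=e^{it\Delta}\psi_0,\quad\psi_0\in H_0^1(\Omega).
\end{equation*}
To see this, split $\psi_0$ at the eigenvalue $1/\tau$ of $-\Delta$. For the upper part, the multiplier identity of \cite{Mach} bounds the integral by $c(\tau\|\nabla\psi_0\|^2+\|\psi_0\|\|\nabla\psi_0\|)$, and $\|\psi_0\|\le\tau^{1/2}\|\nabla\psi_0\|$. For the lower part, use the trace inequality $\|\partial_\nu\psi\|^2\le c\|\nabla\psi\|\|\Delta\psi\|\le c\tau^{-1/2}\|\nabla\psi_0\|^2$. For (H4), see \cite{Mach}, \cite{Lebeau}.
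\end{rk}

The proof applies several feedbacks in a row. For unbounded $B$ this needs a justification, since a feedback changes the domain of the generator. Let us call $(A,B)$ a \emph{$T$-system} if it satisfies (H1), (H2), (H3$^+$), and (H4) in time $T$. The next statement is in the spirit of G. Weiss's feedback theory \cite{Weiss}; we give a direct proof.

\begin{prop}\label{propTrans}
Let $W$ be attainable from a $T$-system $(A,B)$. There is an operator $B_W$ such that $(W,B_W)$ is a $T$-system and every generator attainable from $(W,B_W)$ is attainable from $(A,B)$.
\end{prop}

We say that $W$ is \emph{triangular with diagonal} $(N_1,\dots,N_m)$ if $e^{tW}$ is conjugate to a group of upper triangular operator matrices with diagonal entries $e^{tN_1},\dots,e^{tN_m}$.

\begin{prop}\label{propShift}
Let $(A,B)$ be a $T$-system and $\zeta\in\C$. Then $A+\zeta$ is attainable. If $A=A_1\oplus A_2$, then some triangular generator with diagonal $(A_1,A_2+\zeta)$ is attainable.
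\end{prop}

\begin{lem}\label{lemTri}
Let $W$ be triangular with diagonal $(N_1,\dots,N_m)$, and set $N:=\bigoplus N_j$.
\begin{itemize}
\item[(i)] If the $N_j$ are normal, then $\sigma(W)=\sigma(N)$ and $\|e^{tW}\|\le c(1+|t|)^{m-1}\|e^{tN}\|$. If moreover $N$ has compact resolvent, so has $W$, with the same multiplicities.
\item[(ii)] If $m=2$ and $\|e^{tN_1}\|\|e^{-tN_2}\|$ decays exponentially as $t\to+\infty$, then $W$ is conjugate to $N$.
\end{itemize}
\end{lem}

\begin{proof}[Proof of Theorem \ref{thmWhole}]
By Proposition \ref{propTrans}, we may restart from any generator that we have attained.

{\bf First step: a small displacement.} By Lemmas \ref{lemMirror} and \ref{lemSylv}, there is $r>0$ such that $A-1+E$ is attainable for $\|E\|\le r$. Set $b:=\|D\|$. Divide $\sigma(D+1)$ into Borel sets $\Sigma_1,\dots,\Sigma_m$ of diameter at most $r$, with $m$ bounded in terms of $b/r$, and choose $z_j\in\Sigma_j$. The corresponding spectral subspaces $H_j$ of $D+1$ reduce $A$. Let $N_j$ be the restriction of $A+D$ to $H_j$, which is normal.

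Taking $E=D+1-z_j$ on $H_j$, we attain $\bigoplus_j(N_j-z_j)$. By Proposition \ref{propShift}, we then attain
\begin{equation*}
\bigoplus_{j=1}^mN_j',\qquad N_j':=N_j-z_j-(3b+2).
\end{equation*}
Since $|z_j|\le b+1$, we have
\begin{equation}\label{dicho}
\|e^{tN_j'}\|\le e^{-(b+1)t},\qquad\|e^{-tN_j}\|\le e^{bt},\qquad t\ge0.
\end{equation}

{\bf Second step: the blocks are moved one at a time.} Set $Z_j:=\bigoplus_{l>j}N_l'$. We show by induction that $Z_j\oplus V_j$ is attainable, for some triangular $V_j$ with diagonal $(N_1,\dots,N_j)$. The case $j=0$ is the first step.

Suppose that $(Z_j\oplus V_{j-1})\oplus N_j'$ is attainable. By Proposition \ref{propShift}, so is a triangular generator with diagonal $(Z_j\oplus V_{j-1},N_j)$. Grouping the last two of these three blocks, we regard it as triangular with diagonal $(Z_j,V_j)$, where $V_j$ has the required form. By \eqref{dicho} and Lemma \ref{lemTri} (i),
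\begin{equation*}
\|e^{tZ_j}\|\|e^{-tV_j}\|\le c(1+t)^{j-1}e^{-t},\qquad t\ge0.
\end{equation*}
Lemma \ref{lemTri} (ii) shows that this generator is conjugate to $Z_j\oplus V_j$.

For $j=m$, we obtain a triangular closed-loop generator with diagonal $(N_1,\dots,N_m)$. Now \eqref{concl} and (i) follow from Lemma \ref{lemTri} (i).

{\bf Third step: bounded control operators.} If $B$ and $G$ are bounded, Proposition \ref{propTrans} holds with $B_W=X^{-1}B$. Indeed successive feedbacks simply add up, and a trajectory $x$ of $(A,B)$ with control $u$ is a trajectory of $(A+BF,B)$ with control $u-Fx$.

Call \emph{size} of a $T$-system with bounded control operator the largest of $\sup_{|t|\le1}\|e^{tA}\|$, $\|B\|$ and $1/c_2$. The preceding observation bounds the size of $(W,X^{-1}B)$ in terms of $T$, the size of $(A,B)$, $\|G\|$ and $\|X^{\pm1}\|$. Each conjugation used above comes from Lemma \ref{lemSylv}, \ref{lemMirror} or \ref{lemTri} (ii). Their proofs bound $\omega$, $\|G\|$ and $\|X^{\pm1}\|$ in terms of $T$, $b$, the current size and the norms of the previous conjugations and their inverses. The number of operations is bounded in terms of $m$, $b$ and $T$. This proves (ii).

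{\bf Fourth step: the converse.} For large $T$ we have $\|e^{TA_F}\|<1$, while $e^{TA}$ is unitary. So $e^{TA_F}-e^{TA}$ is invertible. By \eqref{VC}, $\Phi_T$ is onto.
\end{proof}

\begin{proof}[Proof of Proposition \ref{propTrans}]
After a conjugation, we may assume that $W=A_F$. For large $\re s$, set
\begin{gather*}
R(s):=(s-A)^{-1},\qquad R_F(s):=(s-A_F)^{-1},\\
\beta(s):=(s-\wA)^{-1}B,\qquad\phi(s):=FR_F(s).
\end{gather*}
We have $\beta'=-R\beta$ and $\phi'=-\phi R_F$, and \eqref{sylv2} gives $R_F=R+\beta\phi$.

{\bf First step: the new control operator.} The functions $\phi(s)$ and $\beta(\bar s)^*$ are the Laplace transforms of $Fe^{tA_F}$ and $B^*e^{tA^*}$. We cut the half-line into intervals of length $1/\re s$. On each of them we use the Cauchy-Schwarz inequality, with the admissibility of $F$ or with (H3$^+$). For large $\re s$, this gives
\begin{equation*}
\|\phi(s)\|\le c(\re s)^{-1/2},\qquad\|\beta(s)\|\le c(\re s)^{-1/2-\alpha}.
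\end{equation*}
Hence $\int_0^\infty\|(\phi\beta)(s+\tau)\|d\tau\le1/3$ on some half-plane $\re s>\sigma_0$. By the contraction principle, the equation
\begin{equation*}
M(s)=1+\int_0^\infty(\phi\beta M)(s+\tau)\,d\tau
\end{equation*}
has a bounded holomorphic solution there, with values in $L(U)$. It satisfies
\begin{equation*}
\|M-1\|\le1/2,\qquad M'=-\phi\beta M.
\end{equation*}
It follows that $(\beta M)'=-(R+\beta\phi)\beta M=-R_F\beta M$. Therefore
\begin{equation*}
B_W:=(s-\widetilde{A_F})\beta(s)M(s)\in L(U,\Dom(A_F^*)')
\end{equation*}
does not depend on $s$.

{\bf Second step: the hypotheses.} By the Paley-Wiener theorem, $M$ and $M^{-1}$ are the transfer functions of mutually inverse, bounded, causal operators $\mathcal M^{\pm1}$ on $e^{\sigma_0t}L^2(0,\infty;U)$. These induce automorphisms of $L^2(0,t;U)$, uniformly bounded for bounded $t$.

Let $\Phi_t^W$ be the input map of $(A_F,B_W)$, a priori with values in $\Dom(A_F^*)'$. The continuous functions $t\mapsto\Phi_t^Wv$ and $t\mapsto\Phi_t\mathcal Mv$ have the same Laplace transform $\beta M\hat v$. Hence
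\begin{equation*}
\Phi_t^W=\Phi_t\mathcal M.
\end{equation*}
So $\Phi_t^W$ takes its values in $H$, its norm is $O(t^\alpha)$ as $t\to0^+$, and $\Phi_T^W$ is onto. Thus $(A_F,B_W)$ is a $T$-system.

{\bf Third step: composition.} Let $V$ be attainable from $(A_F,B_W)$, by means of $X$ and $G$. For $y\in\Dom(V)$, \eqref{sylv2} reads
\begin{equation}\label{comp}
Xy=R_F(s)X(s-V)y+\beta(s)M(s)Gy.
\end{equation}
Since $R_F=R+\beta\phi$, we get
\begin{equation*}
Xy=R(s)X(s-V)y+\beta(s)G_1y,\qquad G_1y:=\phi(s)X(s-V)y+M(s)Gy.
\end{equation*}
The derivative of $G_1y$ with respect to $s$ is $\phi\,[Xy-R_FX(s-V)y-\beta MGy]$, which vanishes by \eqref{comp}. So $G_1\in L(\Dom(V),U)$ does not depend on $s$, and
\begin{equation*}
G_1(s-V)^{-1}=\phi(s)X+M(s)G(s-V)^{-1}.
\end{equation*}
By \eqref{planch}, $G_1$ is admissible for $V$. Hence $V$ is attainable from $(A,B)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{propShift}]
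Suppose first that $\theta:=\im\zeta$ satisfies $|\theta|\le1/T$. For large $\omega$, Lemma \ref{lemMirror} (ii) shows that $W:=-A^*-\omega+i\theta$ is attainable. Set $\omega':=\omega-\re\zeta$. For large $\omega$, the growth bound of
\begin{equation*}
W+\omega'/2=-A^*+i\theta-(\omega+\re\zeta)/2
\end{equation*}
is less than $-1$. We apply Lemma \ref{lemMirror} (i) to the $T$-system $(W,B_W)$ and attain
\begin{equation*}
-W^*-\omega'=A+\zeta.
\end{equation*}
By Proposition \ref{propTrans}, the time $T$ has not changed. Any $\zeta\in\C$ is therefore reached in at most $1+T|\im\zeta|$ such steps.

Now let $A=A_1\oplus A_2$ and $B=(B_1,B_2)$. The pair $(A_2,B_2)$ is a $T$-system. So it has a feedback $F_2$ whose closed-loop group $S_2(t)$ is conjugate to $e^{t(A_2+\zeta)}$. By (H3) and the admissibility of $F_2$, the formula
\begin{equation*}
S(t)(x_1,x_2):=\Big(e^{tA_1}x_1+\int_0^te^{(t-\tau)A_1}B_1F_2S_2(\tau)x_2\,d\tau,\ S_2(t)x_2\Big)
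\end{equation*}
defines a strongly continuous, upper triangular group. If $x$ is in the domain of its generator, then $x_2$ is in the domain of the generator of $S_2$. The operator $Fx:=F_2x_2$ is thus defined and admissible, and $S$ satisfies \eqref{VC}. Differentiating at $t=0$ in $\Dom(A^*)'$, we see that the generator of $S$ is a closed-loop generator.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemTri}]
We may assume that $e^{tW}$ itself is upper triangular.

(i) An upper triangular matrix with bounded entries and normal diagonal entries is invertible if and only if these diagonal entries are. Indeed, if the matrix is invertible, the first entry is bounded below, hence invertible, and we continue by induction. We apply this to $(s-W)^{-1}-\mu$, for a large real $s$ and $\mu\in\C$, and obtain $\sigma(W)=\sigma(N)$.

Next, $e^{\pm W}-e^{\pm N}$ is strictly upper triangular. In the expansion of $(e^{\pm W})^k$, the terms containing this difference $m$ times or more vanish. As $\|e^{\pm N}\|^k=\|e^{\pm kN}\|$, the growth estimate follows.

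If $N$ has compact resolvent, then $(s-W)^{-1}$ is strictly triangular modulo compact operators, so $(s-W)^{-m}$ is compact. Then so is $(s_0-W)^{-1}$, the norm limit of $s^m(s-W)^{-m}(s_0-W)^{-1}$ as $s\to+\infty$. The Riesz projections of $W$ are triangular, with those of the $N_j$ on the diagonal. Taking traces gives the multiplicities.

(ii) Let $Q(t)$ be the upper right entry of $e^{tW}$, and $Y(t):=Q(t)e^{-tN_2}$. The group law gives
\begin{equation*}
Y(t+\tau)=Y(t)+e^{tN_1}Y(\tau)e^{-tN_2}.
\end{equation*}
Taking $\tau\in[0,1]$, we see that $Y(t)$ has a limit $Y$ in norm as $t\to+\infty$. Letting $\tau\to+\infty$, we get $Ye^{tN_2}=Q(t)+e^{tN_1}Y$. So the map $(x_1,x_2)\mapsto(x_1+Yx_2,x_2)$ conjugates $e^{tN}$ to $e^{tW}$.
\end{proof}

\begin{rk}
Suppose that $\sigma(D)$ consists of finitely many points with distinct real parts. We may then take points for the sets $\Sigma_j$, ordered by increasing real part, and Lemma \ref{lemTri} (ii) shows that $A+D$ itself is attainable. In the situation of Theorem \ref{thmWhole} (i), every target can thus be uniformly approximated by closed loops having a Riesz basis of eigenvectors. We shall see that it cannot always be reached by such closed loops.
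\end{rk}

\section{The closed-loop spectra of the wave equation}\label{Waves}
Let $\Omega\subset\R^n$ be a bounded domain with smooth boundary, and let $\chi\in L^\infty(\Omega)$ be real. We consider
\begin{equation}\label{wave}
\begin{cases}
y''-\Delta y=\chi u&\text{in }\R\times\Omega,\\
y=0&\text{on }\R\times\partial\Omega.
\end{cases}
\end{equation}
Here $H=H_0^1(\Omega)\times L^2(\Omega)$, $U=L^2(\Omega)$, $A$ is skew-adjoint and $B$ is bounded. Hypothesis (H4) holds, for instance, if $\chi\ge1$ on an open set satisfying the geometric control condition of C. Bardos, G. Lebeau and J. Rauch \cite{BLR}.

The eigenvalues of $A$ are the $i\lambda_k$, $k\in\Z\setminus\{0\}$, where $0<\lambda_1\le\lambda_2\le\cdots$ are the square roots of the Dirichlet eigenvalues and $\lambda_{-k}=-\lambda_k$. Let $v_n$ be the volume of the unit ball, and $w_\Omega:=2\pi(v_n|\Omega|)^{-1/n}$. Weyl's law with sharp remainder (\cite{Seeley}, \cite[section 17.5]{Hormander}) states that
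\begin{equation}\label{weyl}
\#\{k\ge1:\lambda_k\le r\}=(r/w_\Omega)^n+O(r^{n-1}),\qquad r\to+\infty.
\end{equation}
For a nondecreasing sequence, \eqref{weyl} is equivalent to $\lambda_k=w_\Omega k^{1/n}+O(1)$.

\begin{thm}\label{thmWaves}
Assume that \eqref{wave} satisfies (H4). A family of complex numbers is the family of eigenvalues of $A+BF$ for some $F\in L(H,U)$ if and only if it can be numbered so that
\begin{equation}\label{cond}
\nu_k=i\,w_\Omega\sgn(k)|k|^{1/n}+O(1),\qquad k\in\Z\setminus\{0\}.
\end{equation}
The feedback can be chosen real if and only if, in addition, the family is invariant under complex conjugation and has an even number of real members.
\end{thm}

\begin{rk}
In particular, let $\Omega'\subset\R^n$ be another smooth bounded domain. A real bounded feedback can give $\Omega$ exactly the eigenfrequencies of $\Omega'$ if and only if $|\Omega'|=|\Omega|$.
\end{rk}

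\begin{rk}
Condition \eqref{cond} allows all the $\nu_k$ to lie in $i\ell\Z$, with $\ell$ arbitrarily large. If the eigenvectors of such a closed loop were complete, its group would have period $2\pi/\ell$. Suppose that $\chi$ vanishes near a point $\xi_0\in\Omega$, and take $y(0)=0$, $y'(0)=1$. By finite speed of propagation, $y(t,\xi)=t$ near $(0,\xi_0)$, whatever the control. For large $\ell$, the eigenvectors are therefore not complete. So the conclusion of Theorem \ref{thmWhole} cannot be improved to a conjugation with $A+D$.
\end{rk}

The necessity of \eqref{cond} rests on a special case of the comparison theorem of A. S. Markus and V. I. Matsaev \cite{MM}. We include a proof, by their method.

\begin{lem}\label{lemMM}
Let $S$ be self-adjoint with compact resolvent, and $\|K\|\le1$. Let $r_2>r_1+40$, and suppose that $S+K$ has no eigenvalue with real part $r_1$ or $r_2$. Let $p$ be the number of eigenvalues of $S$ at distance at most $20$ from $\{r_1,r_2\}$. Then the numbers of eigenvalues of $S$ and $S+K$ in the strip $r_1<\re z<r_2$ differ by at most $c(p+1)$, where $c$ is an absolute constant.
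\end{lem}

\begin{proof}[Proof of Theorem \ref{thmWaves}]
By \eqref{weyl}, condition \eqref{cond} means that $\nu_k-i\lambda_k$ is bounded. It is sufficient by Theorem \ref{thmWhole}.

{\bf First step: necessity.} The eigenvalues of $A+BF$ satisfy $|\re\nu|\le\|BF\|$. We apply Lemma \ref{lemMM} to $-iA$ and $-iBF$, both divided by $1+\|BF\|$. We fix one side of the strip and let the other one tend to infinity. By \eqref{weyl}, the number of eigenvalues with $0<\im\nu\le r$ is $(r/w_\Omega)^n+O(r^{n-1})$. The same holds for $-r\le\im\nu\le0$. Numbering the eigenvalues by their imaginary parts, we obtain \eqref{cond}.

If $F$ is real, the nonreal eigenvalues of $A+tBF$, $0\le t\le1$, come in conjugate pairs. The eigenvalues depend continuously on $t$, and the real ones stay in a bounded interval. The parity of their number is therefore constant, and there is none for $t=0$.

{\bf Second step: real feedback at high frequencies.} Let the family satisfy all the conditions of the theorem. Since its real members are even in number, we can number it so that \eqref{cond} holds and $\nu_{-k}=\overline{\nu_k}$ for large $k$.

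For large $\rho$, write $H=H_0\oplus H_+\oplus H_-$, according to whether $|\lambda_k|\le\rho$, $\lambda_k>\rho$ or $\lambda_k<-\rho$. Complex conjugation exchanges $H_+$ and $H_-$. We apply Theorem \ref{thmWhole} to the subsystem $(A_+,B_+)$. It gives a feedback $F_+$, bounded independently of $\rho$, such that $W_+:=A_++B_+F_+$ has the eigenvalues $\nu_k$, $\lambda_k>\rho$.

The operators $iA_+$ and $-iA_-$ are self-adjoint and at most $-\rho$. So the operator
\begin{equation*}
Y:=-i\int_0^\infty e^{-itA_-}B_-F_+e^{itW_+}dt\in L(H_+,H_-)
\end{equation*}
has norm $O(1/\rho)$, and it solves $YW_+-A_-Y=B_-F_+$. Denote by a bar the complex conjugate of an operator. On $H_+\oplus H_-$, set
\begin{equation*}
W:=\begin{pmatrix}W_+&0\\0&\overline{W_+}\end{pmatrix},\qquad
X:=\begin{pmatrix}1&\overline Y\\Y&1\end{pmatrix},\qquad
G:=\begin{pmatrix}F_+&\overline{F_+}\end{pmatrix}.
\end{equation*}
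These operators are real, and they satisfy \eqref{sylv} for the subsystem on $H_+\oplus H_-$. We fix $\rho$ so large that $X$ is invertible. Let $F_1$ be $GX^{-1}$, extended by zero on $H_0$. The eigenvalues of $A+BF_1$ are the $\nu_k$ for $|\lambda_k|>\rho$ and the $i\lambda_k$ for $|\lambda_k|\le\rho$.

{\bf Third step: the remaining eigenvalues.} Let $P$ be the Riesz projection of $A+BF_1$ associated with its eigenvalues of modulus at most $\rho$. It is real and has finite rank. The pair $(A+BF_1,B)$ is exactly controllable, so the pair $((A+BF_1)|_{PH},PB)$ is controllable. By Wonham's theorem \cite{Wonham}, a real feedback $F_2$ can give the latter any conjugation-invariant family of $\dim PH$ eigenvalues. We choose it so as to replace the $i\lambda_k$, $|\lambda_k|\le\rho$, by the corresponding $\nu_k$, and to keep the other eigenvalues. The operator $A+BF_1$ is not modified on $\ker P$. Hence $F:=F_1+F_2P$ has the required effect.
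\end{proof}

\begin{proof}[Proof of Lemma \ref{lemMM}]
Define $S_1$ by moving the eigenvalues of $S$ in $[r_j-20,r_j+20]$ to $r_j+20$, for $j=1,2$. Then $J:=S-S_1$ has rank at most $p$ and norm at most $40$. Let $\Gamma$ be the rectangle with vertices $r_j\pm81i$. If $\operatorname{dist}(z,\sigma(S_1))\ge2$, then
\begin{equation*}
\|(S_1+tK-z)^{-1}\|\le\big(\operatorname{dist}(z,\sigma(S_1))-1\big)^{-1},\qquad0\le t\le1.
\end{equation*}
This holds on $\Gamma$. So $S_1$ and $S_1+K$ have the same number of eigenvalues inside $\Gamma$, and it differs from that of $S$ by at most $p$.

By the Weinstein-Aronszajn formula \cite[chapter IV, \S6]{Kato}, the numbers of eigenvalues of $S+K$ and $S_1+K$ inside $\Gamma$ differ by the winding number along $\Gamma$ of
\begin{equation*}
f(z):=\det\big(1+J(S_1+K-z)^{-1}\big).
\end{equation*}
On the horizontal sides, $\|J(S_1+K-z)^{-1}\|\le1/2$. There $|f|\ge2^{-p}$, and $f$ has a continuous argument bounded by $p$.

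For the vertical side $\re z=r_j$, we multiply $f$ by a constant of modulus one so that $f(r_j+81i)>0$, and set
\begin{equation*}
g(\tau):=f(r_j+i\tau)+\overline{f(r_j+i\bar\tau)}.
\end{equation*}
This function is holomorphic and bounded by $2\cdot41^p$ in the strip $|\im\tau|<18$, and $g(81)\ge2^{1-p}$. We map the strip onto a disc, sending $81$ to the center. By Jensen's inequality, $g$ has at most $cp$ zeros in $[-81,81]$. Between two consecutive zeros, $\re f$ has a constant sign, so the argument of $f$ changes by at most $\pi$. The winding number is therefore $O(p+1)$.
\end{proof}

\end{document}
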